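# The Optimal Convergence Rate of Oblique Pursuits for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oblique pursuits recover a sparse signal by alternating thresholding with products and projections built from a measurement matrix $\Phi$ and a dual matrix $\tilde\Phi$. We determine the best worst-case linear rate of noise-stable recovery in a model where each step may solve an arbitrary linear system in $\Phi$ and $\tilde\Phi^*$, with randomization and unlimited computation between steps. Let $\Omega$ be a compact convex region in the right half-plane, symmetric about the real axis and with interior points. Suppose that $\Omega$ contains the restricted numerical range of $\tilde\Phi^*\Phi$, at an order that is a sufficiently large constant multiple of the sparsity. Then the optimal factor per step is $1/|\varphi(0)|$, where $\varphi$ is the exterior conformal map of $\Omega$. The optimal factor is $\theta$ under a restricted biorthogonality constant $\theta$, and $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ when $\tilde\Phi=\Phi$ has restricted condition number $\kappa$. A pursuit that solves no linear system approaches these rates, so exact projections cannot improve them. The lower bounds are unconditional within the model. They use very wide Gaussian matrices and exponentially small nonzero noise.

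**Keywords:** Compressed sensing, oblique pursuit, restricted biorthogonality property, numerical range, oracle complexity

## I. Introduction

Compressed sensing seeks an $s$-sparse signal $x\in\mathbb R^N$ from the perturbed observations

$$y=\Phi x+e,\qquad \Phi\in\mathbb R^{m\times N},\quad m\ll N. \tag{1}$$

Subspace pursuit [4], CoSaMP [5], hard thresholding pursuit [6] and subspace thresholding pursuit [7] all select indices from a back-projected residual and then solve a least-squares problem on them. They are analyzed through the restricted isometry property (RIP).

**Definition 1** (See [3]): The constant $\delta_k$ is the least $\delta$ such that $(1-\delta)\|z\|^2\le\|\Phi z\|^2\le(1+\delta)\|z\|^2$ for all $k$-sparse $z$.

For anisotropic measurements $\delta_k$ need not be small. Lee, Bresler and Junge [2] therefore back-project with a second matrix $\tilde\Phi$, such as $\Phi(\mathrm E\Phi^*\Phi)^{-1}$, and replace least squares by an oblique projection. Their condition is the restricted biorthogonality property (RBOP).

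**Definition 2** (See [2]): The constant $\theta_k$ is the largest norm of a $k\times k$ principal submatrix of $\tilde\Phi^*\Phi-I$.

Liu [1] applies this idea to subspace thresholding pursuit. The resulting algorithm, ObSTP, uses two oblique projections per iteration, and its guarantee has the form $\|x^n-x\|\le r^n\|x\|+C\|e\|$. This raises three questions. What is the smallest possible $r$? Can the projections, the expensive steps of these algorithms, make it smaller? What does the lack of symmetry of $\tilde\Phi^*\Phi$ cost?

Published lower bounds that we know of do not answer these questions, because they allow matrix-vector products but no solves. This holds for the classical bounds of Nemirovski and Yudin [8], for the randomized bounds on linear systems in [9], [10], [16], and for the deterministic bounds on matrix games in [11]. A single solve settles a linear system, and a single projection on the correct support settles (1). A lower bound for pursuits must therefore show that exact solves cannot locate the support quickly.

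We answer the three questions in a model that allows any linear solve at each step. The answer depends only on the region containing the restricted numerical range of $\tilde\Phi^*\Phi$.

The formula for the rate is familiar from semi-iterative methods for linear systems [12]–[14], and our algorithm uses their recurrence. Our lower bound hides a chain of directions, as in [8]. Two things are new. The recurrence keeps its rate under thresholding, and no adaptive sequence of exact solves can beat that rate. For the second point we compute the law of a Gaussian matrix after such solves, by a coarea argument of Kac–Rice type [17].

Section II gives the model and the algorithm. Section III states the main results, Section IV derives consequences, and Section V concludes. The proofs are in Section VI.

## II. Preliminaries

The transpose is denoted by $*$, the Euclidean and operator norms by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. For an index set $\Gamma$, $z_\Gamma$ keeps the entries of $z$ in $\Gamma$, and $M_\Gamma$ is the principal submatrix. The operator $H_s$ keeps the $s$ entries of largest magnitude. For a subspace $U$, $P_U$ is the orthogonal projector and $P_U^\perp=I-P_U$. We put

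$$M=\tilde\Phi^*\Phi,\qquad \|e\|_{[k]}=\max_{|\Gamma|\le k}\|(\tilde\Phi^*e)_\Gamma\|.$$

**Definition 3:** The restricted numerical range $W_k(M)$ is the set of values $\bar f^{\,*}Mf$ over $k$-sparse unit vectors $f\in\mathbb C^N$.

A *region* is a compact convex set $\Omega\subset\{\operatorname{Re}\lambda>0\}$ that is symmetric about the real axis and has more than one point. Let

$$\psi(\zeta)=\sum_{j\ge-1}c_j\zeta^{-j},\qquad c_{-1}>0,$$

map $\{|\zeta|>1\}$ conformally onto $\mathbb C\setminus\Omega$, and let $\varphi=\psi^{-1}$. The $c_j$ are real, and $\psi$ extends continuously to the unit circle with values in $\Omega$. Define

$$\rho=\rho(\Omega)=1/|\varphi(0)|\in(0,1),\qquad\text{so that}\quad \psi(-1/\rho)=0.$$

**Definition 4:** A *query* is a system of $N+m$ equations

$$A_1z+A_2u+A_3\Phi z+A_4\tilde\Phi^*u=c \tag{4}$$

in the unknowns $z\in\mathbb R^N$ and $u\in\mathbb R^m$, with arbitrary $A_1,\dots,A_4,c$. The answer is $(z,u,\Phi z,\tilde\Phi^*u)$. If the system is singular, the answer is zero. A *two-sided query* is a query in which both $\Phi$ and $\tilde\Phi$ are replaced by the stacked $2m\times N$ matrix $\binom{\Phi}{\tilde\Phi}$.

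An algorithm receives $y$ and $s$, knows the class of matrices, and has access to the matrices only through queries. It may choose its queries and its output by any measurable randomized rule.

For example, the system $u+\Phi z=y$, $(\tilde\Phi^*u)_\Gamma=0$, $z_{\Gamma^c}=0$ is one query. It returns the oblique projection on $\Gamma$ together with the back-projected residual. An ObSTP iteration costs three queries. The weighted problem $z=W\tilde\Phi^*u$, $\Phi z=y$ is one query for every matrix $W$. Two-sided queries also give access to $\Phi^*$ and $\tilde\Phi$.

**Definition 5:** Consider a condition on $(\Phi,\tilde\Phi)$ of order $k$, such as $W_k(M)\subset\Omega$. A number $r>0$ is *attainable* if there are an integer $K$ and an algorithm with the following property. For all $m,N,s,n$, all pairs satisfying the condition at order $Ks$, all $s$-sparse $x$ and all $e$, the output after $n$ queries satisfies

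$$\|\hat x-x\|\le Kr^n\|x\|+K\|e\|_{[Ks]} \tag{5}$$

with probability at least $1/2$. The *optimal rate* is the infimum of the attainable numbers.

---

**Algorithm 1: Conformal Thresholding Pursuit**

**Inputs:** $y,s,\Omega$, a batch size $L$ and a cycle length $n_0$.

**Initialization:** $\hat x=0$.

**Cycle:** Set $\Gamma^0=\varnothing$ and $x^0=0$. For $i=0,\dots,n_0-1$:

1) $g^i=\tilde\Phi^*(y-\Phi(\hat x+x^i))$;

2) $\Gamma^{i+1}=\Gamma^i\cup\operatorname{supp}H_L(g^i)$;

3) $x^{i+1}=\dfrac{\rho}{c_{-1}}\Big(g^i_{\Gamma^{i+1}}+\sum_{j=0}^ic_j(-\rho)^jx^{i-j}\Big)$.

Then replace $\hat x$ by $H_s(\hat x+x^{n_0})$ and begin a new cycle.

**Output:** The current $\hat x$.

---

Each step uses one query, which consists only of a product with $\Phi$ and a product with $\tilde\Phi^*$. For a disk centered at $1$, step 3 is a plain back-projection step. For a real interval it is Polyak's heavy-ball step [15].

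## III. Main Results

**Theorem 1:**

(a) If the region $\Omega$ has interior points, the optimal rate under the condition $W_k(M)\subset\Omega$ is $\rho(\Omega)$.

(b) For $0<\theta<1$, the optimal rate under the condition $\theta_k\le\theta$ is $\theta$. This remains true when two-sided queries are allowed.

(c) For $\lambda>0$ and $\kappa>1$, the optimal rate under the condition that $\tilde\Phi=\Phi$ and $W_k(M)\subset[\lambda,\kappa\lambda]$ is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Theorem 1 combines the next two results.

**Theorem 2:** For every region $\Omega$ and every $r\in(\rho(\Omega),1)$, there are integers $K,n_0,L_0$, depending only on $\Omega$ and $r$, such that Algorithm 1 with $L=L_0s$ satisfies (5) whenever $W_{Ks}(M)\subset\Omega$.

**Theorem 3:** For every region $\Omega$ there is a constant $C$ with the following property. Let $n\ge1$, $T\ge2n$, $1\le b\le T$ and $k\ge1$ be integers, let $0<\varepsilon\le1$, and assume

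$$N\ge m^{60}C^{T/b},\qquad m\ge C(T+k\varepsilon^{-2}\log N). \tag{6}$$

There is a random instance of (1), with a dual $\tilde\Phi$ and a $bT$-sparse $x$, such that for every algorithm making $n$ queries the following hold with probability at least $0.9$:

(i) $\|(M-M_0)_\Gamma\|\le\varepsilon$ for all $|\Gamma|\le k$, where $M_0$ is a compression of a normal operator with spectrum in $\Omega$;

(ii) $\|e\|+\|e\|_{[k]}\le C\rho^T\|x\|$;

(iii) $\|\hat x-x\|\ge\frac12\rho^n\|x\|$.

If $\Omega$ is a filled ellipse with distinct real foci, the queries may be two-sided. If $\Omega$ is a real interval, one can take $\tilde\Phi=\Phi$. In that case, given a hidden covariance $M_0$, the rows of $\Phi$ are independent $N(0,M_0/m)$ vectors.

*Proof of Theorems 1–3:* See the Appendix.

**Remark 1:** Property (i) places $W_k(M)$ within distance $\varepsilon$ of $\Omega$. If $\Omega$ lies in the disk $|\lambda-1|\le a$, it also gives $\theta_k\le a+\varepsilon$.

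**Remark 2:** Theorem 3 needs $N$ to be a large power of $m$; we have not optimized the exponent $60$. Its noise is nonzero, although increasing $T$ makes it smaller than any given power of $\rho^n$. The theorem does not restrict algorithms that read all matrix entries, or algorithms required to work only on exactly noiseless data.

## IV. Consequences and Numerical Values

*The cost of obliqueness.* For the ellipse centered at $1$ with real semi-axis $a<1$ and imaginary semi-axis $a'$, we have $\psi(\zeta)=\frac{a+a'}2\zeta+1+\frac{a-a'}2\zeta^{-1}$. Hence

$$\rho=\frac{a+a'}{1+\sqrt{1-a^2+a'^2}}. \tag{7}$$

The RIP corresponds to $a'=0$ and the RBOP to $a'=a$. The table evaluates (7), together with the number $\log10/\log(1/\rho)$ of queries per decimal digit.

| $a$ | Rate, $\delta_k\le a$ | Queries per digit | Rate, $\theta_k\le a$ | Queries per digit |
|---|---|---|---|---|
| 0.1 | 0.050 | 0.77 | 0.100 | 1.00 |
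| 0.535 | 0.290 | 1.86 | 0.535 | 3.68 |
| 0.9 | 0.627 | 4.93 | 0.900 | 21.9 |
| 0.99 | 0.868 | 16.2 | 0.990 | 229 |

As $a\to1$, the number of queries per digit has order $(1-a)^{-1/2}$ under the RIP and $(1-a)^{-1}$ under the RBOP. Thus no algorithm in the model obtains square-root acceleration from the RBOP alone.

*Steps needed to reach the noise level.* Fix any $\delta>0$. Apply Theorem 3 to a short interval around $1$, with $b=1$ and $s=T=2n$. The matrix then has $\delta_{4s}\le\delta$, and after $s/2$ queries the error exceeds $\|e\|$ by a factor exponential in $s$. CoSaMP reaches error $O(\|e\|)$ within $6(s+1)$ iterations when $\delta_{4s}\le0.1$ [5]. This linear dependence on $s$ is therefore optimal among all algorithms in the model, when $N$ may be exponential in $s$. With $b=T$ we obtain the lower bound $\sqrt s/2$ for $N$ polynomial in $s$.

*The value of the dual matrix.* In the interval instance, the dual $\Phi M_0^{-1}$ has $\theta_k=O_\Omega(\sqrt{k\log N/m})$ with high probability, by the concentration bound used in part E below. With this dual, Theorem 2 gives any prescribed rate $r>0$ once $m/(s\log N)$ is large enough. Without it, no algorithm beats $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ in the range (6). Knowledge of the covariance cannot be replaced by further linear solves.

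## V. Conclusion

In the query model, the optimal rate of stable sparse recovery is the conformal quantity $\rho(\Omega)$ of the restricted numerical range. Thresholding with memory approaches it, and exact oblique projections do not improve it in the worst case. It remains open how much projections help when $N$ is comparable to $m$, and how small the order $Ks$ can be.

## VI. Appendix

### A. Proof of Theorem 2

We first show that

$$\operatorname{Re}\big[\overline{\zeta\psi'(\zeta)}\,(\psi(\zeta)-\lambda)\big]>0\qquad(|\zeta|>1,\ \lambda\in\Omega). \tag{8}$$

For $t\ge1$, convexity shows that $\zeta\mapsto\varphi(\lambda+t(\psi(\zeta)-\lambda))$ maps the exterior disk into itself and fixes $\infty$. By Schwarz's lemma its modulus is at least $|\zeta|$. Differentiating at $t=1$ gives $\operatorname{Re}[(\psi-\lambda)/(\zeta\psi')]\ge0$. This harmonic function equals $1$ at infinity, so it is positive.

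Fix $q\in(\rho,r)$. Put $\Psi(\zeta)=\psi(q\zeta/\rho)$ and $\mathcal X(\zeta)=\zeta\Psi'(\zeta)$. By (8) and compactness,

$$\operatorname{Re}[\overline{\mathcal X(\zeta)}(\Psi(\zeta)-\lambda)]\ge\delta>0\qquad(|\zeta|=1,\ \lambda\in\Omega).$$

Constants below depend only on $\Omega$ and $q$.

Consider one cycle. Its target $x'=x-\hat x$ is $2s$-sparse. Let $\Gamma=\Gamma^{n_0}\cup\operatorname{supp}x'$, and take $K\ge2+n_0L_0$. The numerical range of $M_\Gamma$ lies in $\Omega$, so $\|M_\Gamma\|\le C$. Write $\sigma=\|e\|_{[Ks]}$. Set $x^i=0$ for $i<0$, and

$$w^i=(-q)^{-i}(x^i-x')\qquad(i\le n_0).$$

Let $\zeta$ act on sequences as the shift $(\zeta w)^i=w^{i+1}$. Step 3 and $\psi(-1/\rho)=0$ show that $f^i=(\Psi w)^i-M_\Gamma w^i$ is given by

$$f^i=(-q)^{-i}M_\Gamma x'\quad(i<0),\qquad f^i=(-q)^{-i}\big[g^i_{\Gamma\setminus\Gamma^{i+1}}-(\tilde\Phi^*e)_\Gamma\big]\quad(0\le i<n_0).$$

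Put $f^i=0$ for $i\ge n_0$. The function $(\Psi(\zeta)I-M_\Gamma)^{-1}$ is analytic for $|\zeta|\ge1$ and vanishes at infinity. It therefore defines a bounded convolution whose output at time $i$ depends only on inputs before time $i$. Applied to $f$, it gives a square-summable extension of $w$ to all $i\in\mathbb Z$. Parseval's identity now yields

$$\delta\|w\|_{\ell_2}^2\le\sum_{i<n_0}\langle(\mathcal Xw)^i,f^i\rangle. \tag{9}$$

The terms with $i<0$ and the noise terms contribute at most $C\|w\|_{\ell_2}(\|x'\|+q^{-n_0}\sigma)$.

For the remaining terms, all iterates up to $x^{i+1}$ vanish on $\Gamma\setminus\Gamma^{i+1}$. On this set,

$$(\mathcal Xw)^i=-(-q)^{-i}\mathcal X(-1/q)\,x',$$

and the restriction of $x'$ has $\ell_1$ norm at most $\sqrt{2s}\|x^i-x'\|$. By step 2, the entries of $g^i$ on this set are at most $(C\|x^i-x'\|+\sigma)/\sqrt L$ in magnitude. These terms therefore contribute at most

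$$CL_0^{-1/2}\sum_{0\le i<n_0}\|w^i\|\,(\|w^i\|+q^{-i}\sigma).$$

For a large constant $L_0$, (9) gives $\|w\|_{\ell_2}\le C(\|x'\|+q^{-n_0}\sigma)$. Hence

$$\|x^{n_0}-x'\|\le C(q^{n_0}\|x'\|+\sigma),$$

with $C$ independent of $n_0$. Applying $H_s$ at most doubles the error. Choose $n_0$ so that $2Cq^{n_0}\le r^{n_0}$, iterate over the cycles, and enlarge $K$. This proves (5). ∎

### B. A Gaussian matrix after linear solves

In parts B–D there is one $m\times N$ matrix $H$, and both matrices in (4) equal $H$. We assume that $m$ is large and that $t<T\le m$.

In parts B and C the algorithm is deterministic. The columns of $H$ in one index set, called the *block*, are independent standard Gaussians. The other columns are fixed.

Let $U_t=\operatorname{span}(u_1,\dots,u_t)$. Let $D_t$ be spanned by $z_1,\dots,z_t$ and the coordinate vectors outside the block. Put

$$\mathcal B_t=\{Y:\ YD_t=0,\ Y^*U_t=0\},\qquad B_t=P_{U_t}^\perp HP_{D_t}^\perp.$$

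The first $t$ answers determine $H-B_t$. We write $\gamma$ for the standard Gaussian measure, or its density, on any Euclidean space.

Call a polynomial in a matrix *tame* if its degree along every line with direction $Y$ is at most $2\operatorname{rank}Y$. A tame polynomial has degree at most $2m$, and is at most quadratic in rank-one directions. Adding $Y$ to $H$ changes the coefficient matrix of (4) by a matrix of rank at most $2\operatorname{rank}Y$. So all minors of that coefficient matrix are tame.

**Lemma 1:** Given the first $t$ answers, $B_t$ has density proportional to $|p_1\cdots p_t|\gamma$ on $\mathcal B_t$, where the $p_i$ are nonzero tame polynomials depending on these answers.

*Proof:* We use induction on $t$. If the determinant of query $t+1$ vanishes identically on $\mathcal B_t$, its answer is constant and there is nothing to prove.

Otherwise the answer is a rational function of $B=B_t$. Put $\bar z=P_{D_t}^\perp z$ and $\bar u=P_{U_t}^\perp u$. Remove the null set on which the determinant vanishes. For each of $\bar z,\bar u$ that is not identically zero, also remove its zero set.

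On the remaining open set, the fiber of the answer map through $B$ is $B+\mathcal B_{t+1}$, with the singular points removed. The derivative in a direction $\Delta$ is

$$(\dot z,\ \dot u,\ \Delta z+H\dot z,\ \Delta^*u+H^*\dot u), \tag{10}$$

and its kernel is $\mathcal B_{t+1}$. Thus the map has constant rank. Let $J(B)$ be the volume factor of (10) on $\mathcal N=\mathcal B_t\ominus\mathcal B_{t+1}$. By the coarea formula [18], conditioning on the answer divides the density along the fiber by $J$.

Fix $B$. For $Y\in\mathcal B_{t+1}$ define a linear map on $\mathcal N$ by

$$\mathcal L_Y\Delta=-\frac{Y\dot z\,\bar z^*}{\|\bar z\|^2}-\frac{\bar u\,\dot u^*Y}{\|\bar u\|^2}.$$

The first term is omitted if $\bar z\equiv0$, in which case $Y\dot z=0$. The second is treated in the same way. Then

$$(\mathcal L_Y\Delta)z=-Y\dot z,\qquad(\mathcal L_Y\Delta)^*u=-Y^*\dot u.$$

So the direction $\Delta+\mathcal L_Y\Delta$ at $B+Y$ gives the same vector (10) as the direction $\Delta$ at $B$, by uniqueness for the linearized system. It follows that

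$$1/J(B+Y)=|\det(I+\mathcal L_Y)|/J(B).$$

The map $\mathcal L_Y$ is linear in $Y$ and has rank at most $2\operatorname{rank}Y$. This determinant is therefore tame, and we take it as $p_{t+1}$. ∎

**Lemma 2:** Let $B$ have density proportional to $|p|\gamma$, and let $p\ne0$ and $f$ be polynomials of degree at most $d$, where $d\ge1$.

(a) For every set $\mathcal A$, $\Pr(B\in\mathcal A)\le3^d\gamma(\mathcal A)^{1/2}$.

(b) Except with probability $Cd^3/\lambda$, where $C$ is absolute,

$$\|\nabla f(B)\|\le\lambda|f(B)|,\qquad\|\nabla^2f(B)\|_F\le\lambda^2|f(B)|.$$

*Proof:* Hypercontractivity [19] gives $\|p\|_4\le3^{d/2}\|p\|_2$. Hölder's inequality then gives $\|p\|_2\le3^d\|p\|_1$, and (a) follows by Cauchy–Schwarz.

For (b), assume $\lambda\ge2d$. Let $Y$ be an independent standard Gaussian. On the curve $B\cos\omega+Y\sin\omega$, the functions $f$ and $p$ are trigonometric polynomials of degree at most $d$. Factoring $f$ gives

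$$|f'/f|\le d+\sum_j|e^{i\omega}-\zeta_j|^{-1},$$

with at most $2d$ roots $\zeta_j$. Thus $|f'|>\lambda|f|$ on at most a fraction $8d^2/\lambda$ of the circle. The maximum of $|p|$ on the circle is at most $2d+1$ times its mean. Rotation invariance of $\gamma\otimes\gamma$ therefore gives

$$\Pr\big(|\langle\nabla f(B),Y\rangle|>\lambda|f(B)|\big)\le24d^3/\lambda.$$

Apply this again to the polynomial $\langle\nabla f,Y\rangle$, with a second Gaussian $Y'$. We get $|\nabla^2f(B)(Y,Y')|\le\lambda^2|f(B)|$ except with probability $48d^3/\lambda$.

Given $B$, the Paley–Zygmund inequality shows that each of these two Gaussian forms exceeds half its standard deviation with probability bounded below. Their standard deviations are $\|\nabla f\|$ and $\|\nabla^2f\|_F$. Replacing $\lambda$ by $\lambda/2$ proves (b). ∎

**Lemma 3:** With probability at least $1-1/m$,

$$\sum_{j\in\mathrm{block}}\|P_{U_t}^\perp HP_{D_t}e_j\|^2\le36m^9.$$

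Here $e_j$ is the $j$th coordinate vector.

*Proof:* Condition on the answers before one of the queries. Let $U,D,B$ denote the current subspaces and matrix, and define $\bar z,\bar u$ as in Lemma 1. It suffices to prove, except with probability $m^{-2}$, that

$$\|P_{\bar u}^\perp B\bar z\|\le6m^4\|\bar z\|. \tag{11}$$

Indeed, the nonzero vectors $\bar z/\|\bar z\|$ from the $t$ queries form an orthonormal basis of $D_t\ominus D_0$.

We may assume the query is almost surely nonsingular. Then $\ker A_1\cap\ker H=\{0\}$, so $\dim\ker A_1\le m$. Solve (4) for $z$ using the pseudoinverse of $A_1$. This shows that

$$\bar z\in Z+QB^*\bar u,$$

where $Z\subset D^\perp$ is a fixed subspace of dimension at most $3m+1$ and $Q$ is a fixed operator on $D^\perp$. We may take the range of $Q$ orthogonal to $Z$.

Write $Q=Q_1+Q_2$, where $Q_1$ contains the $4m^8$ largest singular values. Let $Q_3$ be $Q$ with its singular values capped at the $(4m^8)$th. Then

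$$\|Q_3w\|\le\|Qw\|\ \text{ for all }w,\qquad\|Q_2\|_F\le\|Q_3\|_F,\qquad\|Q_3\|\le\frac{\|Q_3\|_F}{2m^4}.$$

Put $Z_1=Z+\operatorname{ran}Q_1$. Under $\gamma$, the Gaussian norm bound and the entrywise Hanson–Wright inequality [20] give, except with probability $e^{-cm^3}$,

$$\|BP_{Z_1}\|\le4m^4,\qquad\|BAB^*-(\operatorname{tr}A)P_U^\perp\|\le m^4\|A\|_F\quad\text{for }A=Q_2,\ Q_3^*Q_3.$$

By Lemma 1 and Lemma 2(a), with $d=2m^2$, these bounds fail with conditional probability at most $m^{-2}$.

The bound for $Q_3^*Q_3$ gives $\|\bar z\|\ge\|Q_3B^*\bar u\|\ge\|Q_3\|_F\|\bar u\|/\sqrt2$. Also $\bar z=P_{Z_1}\bar z+Q_2B^*\bar u$. Hence

$$\|P_{\bar u}^\perp B\bar z\|\le4m^4\|\bar z\|+m^4\|Q_2\|_F\|\bar u\|\le6m^4\|\bar z\|.\qquad∎$$

### C. Hiding one vector

Fix $0<\beta\le1$, $\Lambda\ge1$, an $m\times m$ matrix $S$ with $\|S\|\le\Lambda$, and a vector $\eta$ with $\|\eta\|\le m/4$. Constants may depend on $\beta$ and $\Lambda$. Assume $m\ge C(T+\log N)$ with $C$ large.

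Put $\varepsilon_0=1/(1000T)$. Choose an absolute constant $C_0$ such that $\Pr(\chi_T^2>C_0^2T/9)\le\varepsilon_0/4$ for all $T$. Set

$$R=C_0\Lambda\sqrt T,\quad\Lambda_1=\beta^{-1}e^{2C_0^2\Lambda^2},\quad\nu_0=\lceil b\Lambda_1^{2T/b}\rceil,\quad\nu_1=m^{50}.$$

The block consists of $b$ cells, each with $\nu_0\nu_1+m^{46}$ indices. Choose one index uniformly from each cell. Let $v$ equal $b^{-1/2}$ on the chosen indices and zero elsewhere.

For a subspace $U\subset\mathbb R^m$ define

$$\xi_U(w)=\beta^{-1}P_U(w-\eta)+P_U^\perp w,\qquad\ell_U(w)=\beta^{-\dim U}e^{(\|w\|^2-\|\xi_U(w)\|^2)/2}.$$

Then $\ell_U\gamma$ is a probability density, under which $\xi_U(w)$ is standard Gaussian.

**Lemma 4:** With probability at least $1-1/m$, we have $\|Hv\|\le m/4$ for all $v$, and

$$\mathrm E_v\Big[\ell_U(Hv)\,\mathbf 1\big\{\|P_{U'}S\xi_U(Hv)\|\le R/2,\ \operatorname{supp}v\cap\mathcal J=\varnothing\big\}\Big]\ge1-\varepsilon_0. \tag{12}$$

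This holds simultaneously for all subspaces $U,U'$ of dimension at most $T$ with $\|P_U\eta\|\le R$, and all index sets with $|\mathcal J|\le m^{46}$.

*Proof:* Except with probability $Ne^{-cm}$, every column in the block has norm at most $2\sqrt m$. This gives the first assertion.

Fix $U,U',\mathcal J$, and let

$$f=\ell_U\,\mathbf 1\{\|P_U\xi_U\|\le C_0\sqrt T/3,\ \|P_{U'}S\xi_U\|\le R/3\}.$$

Its Gaussian mean lies in $[1-\varepsilon_0/2,1]$. On its support $\|P_Uw\|\le2R$, so $f\le\Lambda_1^T$. If $v$ and $v'$ share $l$ indices, then $Hv$ and $Hv'$ have correlation $l/b$. Hypercontractivity gives

$$\mathrm E f(Hv)f(Hv')\le\|f\|_{1+l/b}^2\le\Lambda_1^{2Tl/b}.$$

In each cell retain $\nu_0\nu_1$ indices outside $\mathcal J$. Let $\bar f$ be the average of $f(Hv)$ over all $v$ formed from retained indices.

We use Hoeffding's averaging device [21]. Partition the retained part of each cell into $\nu_1$ numbered groups of size $\nu_0$. Let $\bar f_i$ be the average over those $v$ that use group $i$ in every cell. The $\bar f_i$ are independent and nonnegative, and

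$$\mathrm E\bar f_i^2\le(1+\Lambda_1^{2T/b}/\nu_0)^b\le3.$$

Averaging $\nu_1^{-1}\sum_i\bar f_i$ over all partitions gives $\bar f$. By Jensen's inequality, $\mathrm Ee^{-\lambda\bar f}\le\exp(-\lambda\mathrm Ef+3\lambda^2/(2\nu_1))$ for $\lambda>0$. Hence

$$\Pr(\bar f<\mathrm Ef-1/m)\le e^{-m^{48}/6}.$$

There are at most $e^{m^{47}}$ sets $\mathcal J$. The permitted pairs $(P_U,P_{U'})$ have an $m^{-4}$-net of size $e^{O(m^2\log m)}$. Take a union bound over both.

Passing to a net point changes $\log\ell_U(Hv)$ by $O(m^{-2})$ and $P_{U'}S\xi_U(Hv)$ by $O(m^{-3})$. The retained vectors $v$ have total probability at least $1-bm^{-4}$. This proves (12). ∎

Let $\Pr_0$ denote the Gaussian law used so far. Under the *planted* law $\Pr_1$, we replace $H$ by $H+(\eta+(\beta-1)Hv)v^*$. Thus, under $\Pr_1$, $Hv=\eta+\beta\xi$ with $\xi$ standard Gaussian.

**Lemma 5:** Let $\mathcal F$ be an event determined by the first $t$ answers, on which $\|P_{U_t}\eta\|\le R$. Let $a$ be a vector on the block determined by these answers. Then

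$$\Pr\nolimits_1\big(\mathcal F,\ \|P_{U_{t+1}}S\xi\|\le R,\ |\langle a,v\rangle|\le\|a\|/4\big)\ge\Pr\nolimits_0(\mathcal F)-2\varepsilon_0.$$

*Proof:* Call the event on the left $\mathcal G$, and regard it as a set of pairs $(H,v)$. Given $v$, the planted law has density $\ell_{\mathbb R^m}(Hv)$ with respect to $\Pr_0$.

*A change of variables.* Condition on the first $t$ answers. Write $U=U_t$, $D=D_t$, $B=B_t$ and $p=p_1\cdots p_t$. For $\bar v=P_D^\perp v\ne0$, put

$$H'=H+w\bar v^*,\qquad w=P_U^\perp(\eta+(\beta-1)Hv)/\|\bar v\|^2.$$

This defines an affine bijection $B\mapsto B'$ of $\mathcal B_t$, with determinant $\beta^{m-\dim U}$. It preserves the first $t$ answers almost everywhere. Moreover, $(H'v-\eta)/\beta=\xi_U(Hv)$.

Using Lemma 1 and substituting $B'$ in the conditional integral, we obtain

$$\Pr\nolimits_1(\mathcal G)\ge\mathrm E_0\mathrm E_v\Big[\mathbf 1_{\{\bar v\ne0\}}\mathbf 1_{\mathcal G}(H',v)\,\frac{|p(B')|}{|p(B)|}\,\ell_U(Hv)\,e^{\mathcal E}\Big], \tag{13}$$

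where

$$\begin{aligned}\mathcal E&=\tfrac12\big(\|H'v\|^2-\|Hv\|^2-\|B'\|_F^2+\|B\|_F^2\big)\\&=\langle w,HP_Dv\rangle-\|P_Dv\|^2\big(\langle w,Hv\rangle+\tfrac12\|w\|^2\|\bar v\|^2\big).\end{aligned}$$

*The exceptional indices.* Let $\pi$ be the determinant of query $t+1$. Form a list consisting of $p_1,\dots,p_t$, $\pi$, and the coordinates of $\pi P_U^\perp u_{t+1}$. By Cramer's rule these are tame polynomials in $B$. Discard those that vanish identically. If $\pi\equiv0$, keep only the $p_i$, since then $U_{t+1}=U$.

The list has at most $2m$ members. Apply Lemma 2(b) with $d=2m^2$ and $\lambda=m^8$. Except with probability $O(1/m)$, every listed $f$ satisfies

$$f\ne0,\qquad\|\nabla f\|\le m^8|f|,\qquad\|\nabla^2f\|_F\le m^{16}|f|.$$

Regard these polynomials as functions of $H$ through $B=P_U^\perp HP_D^\perp$. This does not change the norms of their derivatives. Assume also the conclusions of Lemmas 3 and 4.

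Put an index $j$ of the block in $\mathcal J$ if one of the following holds:

- For some listed $f$, the part of $\nabla f$ in column $j$, or the part of $\nabla^2f$ whose first index is in column $j$, has Frobenius norm greater than $m^{-6}|f|$.
- One of $\|P_De_j\|$ and $\|P_U^\perp HP_De_j\|$ exceeds $m^{-6}$.
- $|a_j|>m^{-6}\|a\|$.

Summing squares gives $|\mathcal J|\le m^{46}$.

*Estimates for $v$ avoiding $\mathcal J$.* For such $v$,

$$\|P_Dv\|\le m^{-5},\qquad\|P_U^\perp HP_Dv\|\le m^{-5},\qquad|\langle a,v\rangle|\le m^{-5}\|a\|.$$

Hence $\|w\|\le m$ and $\mathcal E=O(m^{-4})$.

Each listed $f$ has the same value at $H'$ as at $H+wv^*$. It is at most quadratic in this rank-one direction, so

$$|f(H')-f(H)|\le m^{-5}\big(\|w\|+\tfrac12\|w\|^2\big)|f(H)|\le m^{-3}|f(H)|.$$

It follows that $|p(B')/p(B)|\ge1-m^{-2}$. It also follows that the projectors on $U_{t+1}(H')$ and $U_{t+1}(H)$ differ by $O(m^{-3})$.

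Since $\|S\xi_U(Hv)\|=O(m)$, we have $(H',v)\in\mathcal G$ whenever $\mathcal F$ holds and $\|P_{U_{t+1}(H)}S\xi_U(Hv)\|\le R/2$. Insert (12), with $U'=U_{t+1}(H)$, into (13). This gives

$$\Pr\nolimits_1(\mathcal G)\ge(1-O(m^{-2}))(1-\varepsilon_0)\big(\Pr\nolimits_0(\mathcal F)-O(1/m)\big),$$

which proves the lemma because $m\ge CT$. ∎

### D. Hiding a chain

Take $T$ disjoint blocks as in part C, with independent vectors $v_1,\dots,v_T$. This requires at most $m^{54}\Lambda_1^{2T/b}$ columns.

Let $G$ be a standard Gaussian matrix and let $\xi_0$ be an independent standard Gaussian vector. Put $\xi_\tau=Gv_\tau$. Fix a subspace $F\subset\mathbb R^m$. Let $\chi_\tau\in F$ be a linear function of $\xi_0,\dots,\xi_{\tau-1}$ whose covariance has norm at most $\Lambda^2$. Define

$$\eta_\tau=S\xi_{\tau-1}+\chi_\tau,\qquad H^{(\tau)}=G+\sum_{i\le\tau}\big(\eta_i+(\beta-1)\xi_i\big)v_i^*.$$

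**Lemma 6:** Consider a randomized algorithm that is given $\xi_0$ and makes $n<T$ queries, whose answers always satisfy $u\perp F$. Run it on $H^{(T)}$, and let $\hat x^{(\tau)}$ be the restriction of its output to block $\tau$. With probability at least $0.99$,

$$|\langle\hat x^{(\tau)},v_\tau\rangle|\le\|\hat x^{(\tau)}\|/4\qquad\text{for all }n<\tau\le T. \tag{21}$$

*Proof:* Fix the algorithm's random choices. For the run on $H^{(\tau)}$, let $\mathcal F_\tau$ be the event that $\|P_{U_{\min(\tau,n)}}S\xi_\tau\|\le R$ and that the inequality in (21) holds for blocks $n+1,\dots,\tau$. Since $U_0=\{0\}$, we have $\Pr(\mathcal F_0)=1$.

Condition on $\xi_0$, on $v_1,\dots,v_\tau$, and on the columns of $G$ outside block $\tau+1$. This fixes $\eta=\eta_{\tau+1}$, whose norm is at most $m/4$ except with probability $e^{-m}$. The matrices $H^{(\tau)}$ and $H^{(\tau+1)}$ now have the laws $\Pr_0$ and $\Pr_1$.

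The event $\mathcal F_\tau$ is determined by the first $t=\min(\tau,n)$ answers. Because $U_t\perp F$, we have $P_{U_t}\eta=P_{U_t}S\xi_\tau$. Apply Lemma 5. If $\tau\ge n$, take $a=\hat x^{(\tau+1)}$ and append a query with answer zero. Otherwise take $a=0$. We obtain

$$\Pr(\mathcal F_{\tau+1})\ge\Pr(\mathcal F_\tau)-2\varepsilon_0-e^{-m}.$$

Summing over $\tau$ proves the lemma. ∎

### E. Proof of Theorem 3

The coefficient $c_0$ is the mean of $\psi$ on the unit circle, so it is a positive point of $\Omega$. After rescaling $\tilde\Phi$ we may assume $c_0=1$. Since $\psi(-1/\rho)=0$, we can write

$$\psi(\zeta)=\Big(1+\frac1{\rho\zeta}\Big)\sum_{j\ge-1}\alpha_j\zeta^{-j},$$

where the last factor is bounded on the unit circle. Thus $c_j=\alpha_j+\alpha_{j-1}/\rho$, with $\alpha_j=0$ for $j<-1$.

We construct $\Phi,\tilde\Phi,y,e$ without normalization and divide them by $\sqrt m$ at the end. Use part D with $2m$ rows. Write

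$$H^{(T)}=\binom{\tilde\Phi}{\Phi-\tilde\Phi},\qquad\xi_\tau=\binom{X_\tau}{Y_\tau}.$$

Vectors with negative indices are zero. Take $\beta=1$ for now, and prescribe

$$\tilde\Phi v_\tau=\beta X_\tau+\frac{\alpha_{-1}}\beta Y_{\tau-1},\qquad\Phi v_\tau=Z_\tau+\frac1\rho Z_{\tau-1}, \tag{22}$$

where

$$Z_\tau=\beta(X_\tau+Y_\tau)+\frac{\beta(\alpha_0-\beta^2)}{\alpha_{-1}}Y_{\tau-1}+\frac1\beta\sum_{j\ge1}\alpha_jX_{\tau-j}.$$

This has the form required in part D. The terms of lag one define $S$. The terms of larger lag define $\chi_\tau$, which lies in $F=\{0\}\oplus\mathbb R^m$. The bound $\Lambda$ depends only on $\Omega$. Every query (4) is simulated by a query to $H^{(T)}$ with row vector $(u,0)\perp F$.

*Property (i).* Condition on $V=(v_1,\dots,v_T)$. Direct calculation gives $m^{-1}\mathrm E\langle\tilde\Phi v_i,Z_\tau\rangle=\alpha_{\tau-i}$. Hence the mean of the normalized matrix $M$ is

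$$M_0=V\,(c_{\tau-i})_{i,\tau=1}^T\,V^*+I-VV^*.$$

The Toeplitz matrix here is a compression of multiplication by $\psi$ on $L^2$ of the unit circle. Also $1\in\Omega$. So $M_0$ has the stated form.

The rows of $(\Phi\ \ \tilde\Phi)$ are independent Gaussian vectors whose covariance is bounded in norm by a constant depending on $\Omega$. Gaussian covariance concentration [20] and a union bound over supports bound the deviation on all sets of $2k$ coordinates by $C\sqrt{k\log N/m}$, with probability at least $0.99$. This proves (i). It also bounds the norm of every $k$-column submatrix of the normalized $\tilde\Phi$ by $C$.

*Property (ii).* Set

$$x=\sum_{\tau=1}^T(-\rho)^\tau v_\tau,\qquad y=-Z_0.$$

By (22), the sum for $\Phi x$ telescopes to $(-\rho)^TZ_T-Z_0$. Thus $e=-(-\rho)^TZ_T$. With probability at least $0.99$ we have $\|Z_T\|\le C\sqrt m$. Since $\|x\|\ge\rho$, (ii) follows.

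*Property (iii).* The observation $y$ is a function of $\xi_0$, so Lemma 6 applies. On the event (21), the distance from $\hat x^{(\tau)}$ to $(-\rho)^\tau v_\tau$ is at least $\sqrt{15/16}\,\rho^\tau$ for every $\tau>n$. Since $T\ge2n$,

$$\|\hat x-x\|^2\ge\frac{15}{16}\sum_{\tau=n+1}^T\rho^{2\tau}\ge\frac{15}{32}\rho^{2n}\|x\|^2.$$

*Ellipses with distinct real foci.* Here $\psi=c_{-1}\zeta+1+c_1\zeta^{-1}$ with $c_1>0$. Therefore $\alpha_j=0$ for $j\ge1$, and

$$\alpha_0=\rho c_1=1-c_{-1}/\rho\in(0,1).$$

Take $\beta=\sqrt{\alpha_0}$. Then $Z_\tau=\beta(X_\tau+Y_\tau)$, and (22) has no terms of lag greater than one. We may take $F=\{0\}$, so Lemma 6 covers all two-sided queries.

*Real intervals.* Rescale so that $\Omega=[(1-\rho)^2,(1+\rho)^2]$. Use part D with $m$ rows, $\beta=\rho$, $S=I$ and $F=\{0\}$. Put $\Phi=\tilde\Phi=H^{(T)}$ and $Z_\tau=\rho\xi_\tau$. Then $\Phi v_\tau=Z_\tau+Z_{\tau-1}/\rho$ again.

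On the range of $V$, the covariance $M_0$ is tridiagonal, with diagonal $1+\rho^2$ and off-diagonal $\rho$. On the orthogonal complement it is the identity. Its spectrum lies in $\Omega$, and the proofs of (i)–(iii) apply unchanged. ∎

### F. Proof of Theorem 1

The upper bounds follow from Theorem 2. For (b), the condition $\theta_k\le\theta$ places $W_k(M)$ in the disk $|\lambda-1|\le\theta$, for which $\rho=\theta$. For (c), formula (7) gives the stated value after rescaling.

Suppose that some $r$ below the claimed rate is attainable, with constant $K$. Choose a slightly smaller region $\Omega'$ with $\rho'=\rho(\Omega')>r$, as follows.

- In (a), contract $\Omega$ by a factor $t<1$ about a real interior point $\lambda_0$. Then $\rho'=1/|\varphi(\lambda_0-\lambda_0/t)|$, which tends to $\rho(\Omega)$ as $t\to1$.
- In (b), take an ellipse centered at $1$ with semi-axes $a'<a<\theta$, both close to $\theta$, and use (7).
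- In (c), take a slightly shorter interval inside $(\lambda,\kappa\lambda)$.

Apply Theorem 3 to $\Omega'$ with $b=1$, $s=T=2n$ and $k=Ks$. For small $\varepsilon$, property (i) implies the condition of Theorem 1 at order $Ks$. Conditions (6) can be met by taking $m$ large.

With positive probability, (5) and properties (i)–(iii) hold together. Hence

$$\tfrac12\rho'^{\,n}\le Kr^n+KC\rho'^{\,2n},$$

where $K$ and $C$ do not depend on $n$. This is false for large $n$. ∎
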